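# A Sharp Resolution Limit for Probabilistic Upper Bounds on Differential Entropy

Claude

*Autonomous unpublished manuscript*

*Abstract*— The string-tightening bound of DeStefano and Learned-Miller is the largest entropy in a tube of radius about $n^{-1/2}$ around the empirical cumulative. We ask how narrow a tube around the true cumulative can be matched by a confidence bound that remains valid for every distribution on $[0,1]$. Consider radius $c/(n\log n)$ and densities at most $e^h$, where $h$ is given and $h/\log\log n\to\infty$. The smallest worst-case amount by which a valid bound exceeds the largest entropy in the tube is shown to be $\big((1-\sqrt{2c})_+^2+o(1)\big)h$. Explicit combinations of sample spacings reduce this amount to $O(1)+hn^{-\gamma}$ for $c>1/2$, and to $hn^{-\gamma}$ for $c>2.9$, with some $\gamma>0$. No smoothness is assumed. In contrast, for bounds obtained from distribution-free confidence bands the amount is $(1-o(1))h$ at every radius $o(n^{-1/2})$.

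## I. INTRODUCTION

Let $F$ be a distribution on a known interval, which we rescale to $[0,1]$. If $F$ has a density $f$, its differential entropy is

$$H(F)=-\int_0^1 f(x)\log f(x)\,dx\le 0,$$

and otherwise $H(F)=-\infty$. Logarithms are natural. Fix a confidence level $\alpha\in(1/2,1)$. A statistic $U$ of $n$ independent samples is a *valid bound* if

$$P_F\big(U\ge H(F)\big)\ge\alpha\quad\text{for every }F\text{ on }[0,1].$$

DeStefano and Learned-Miller [1] construct a valid bound by maximizing entropy over a confidence band for $F$, and they show that the maximizer is a string pulled tight inside the band. This is a neighborhood procedure in the sense of Donoho [2]. Without further assumptions, only one-sided statements of this kind are possible [2], [3].

No valid bound is uniformly close to $H(F)$, because a sample cannot reveal very fine oscillations of $f$. What can be improved is the scale below which detail is lost. String tightening loses detail that moves the cumulative by less than about $n^{-1/2}$. We show that no choice of band improves this order, but that other valid bounds reach $1/(2n\log n)$. When the logarithm of the density may be much larger than $\log\log n$, that scale is optimal, including the constant.

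The gain of a factor $\log n$ by polynomial approximation is known for discrete entropy [4]–[6]. Hao and Orlitsky [7] express it distribution by distribution, comparing their estimator with the plug-in estimator from a larger sample. For densities, the closest result is that of Han, Jiao, Weissman and Wu [8]. They find the minimax estimation rate, up to constants, over Lipschitz balls of smoothness at most two. We borrow two general devices from these works: unbiased estimation of polynomials, and lower bounds from pairs of Poisson mixtures. Our comparison is made for each bounded density separately, with no smoothness class or given partition, and coverage holds for all distributions. To our knowledge, neither the order nor the constant of this limit was known.

## II. THE LIMIT

We identify distributions with their cumulatives and define

$$T_\epsilon(F)=\sup\Big\{H(G):\ G\text{ is a distribution on }[0,1],\ \sup_x|G(x)-F(x)|\le\epsilon\Big\}.$$

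This is what string tightening would return if it were given a tube of radius $\epsilon$ around the true cumulative.

For $h\ge1$, let $\mathcal F_h$ be the distributions with density at most $e^h$. On this class, $-h\le H\le T_\epsilon\le0$. The *regret* of a bound $U$ at radius $\epsilon$ is

$$\inf\big\{\tau:\ P_F\big(U\le T_\epsilon(F)+\tau\big)\ge\alpha\ \text{ for all }F\in\mathcal F_h\big\}.$$

Let $R_n(\epsilon,h)$ be the infimum of the regret over valid bounds. A bound may depend on $h$, but it must remain valid outside $\mathcal F_h$. The trivial bound $U=0$ shows that $R_n\le h$, and the uniform distribution shows that $R_n\ge0$.

The band in [1] has half-width $\epsilon_0=\sqrt{\log(2/(1-\alpha))/(2n)}$, and its string lies within $\epsilon_0+1/n$ of the empirical cumulative. That bound therefore has regret zero at radius $2\epsilon_0+1/n$. Our main result concerns much narrower tubes.

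*Theorem 1:* Fix $c>0$. If $\epsilon=c/(n\log n)$ and $h=h_n$ satisfies $h/\log\log n\to\infty$, then

$$\lim_{n\to\infty}\frac{R_n(\epsilon,h)}{h}=\big(1-\sqrt{2c}\,\big)_+^2 .$$

Above the threshold $c=1/2$ we can say more. Let $j_0=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$.

*Theorem 2:* Let $\epsilon=c/(n\log n)$. The following hold for all sufficiently large $n$, uniformly in $h\ge1$.

(a) If $c>1/2$, then $R_n(\epsilon,h)\le C+hn^{-\gamma}$, for constants $C,\gamma>0$ depending only on $c$.

(b) If $c>j_0^2/2=2.891\ldots$, then $R_n(\epsilon,h)\le hn^{-\gamma}$ for any fixed $\gamma<\frac12-\frac{j_0^2}{4c}$.

Sections III and IV construct the bounds, and Section V proves the lower bound. We use three elementary facts.

*Lemma 1:* Let $F\in\mathcal F_h$.

(i) $T_\epsilon(F)$ is concave and nondecreasing in $\epsilon$.

(ii) If $F$ gives mass $\mu$ to a union of $J$ intervals of total length at most $w<1$, then
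$$T_\epsilon(F)\le-(\mu-2\epsilon J)\log(1/w)+\log2.$$

(iii) If $\log f$ has total variation $V$ on $[0,1]$, then $T_\epsilon(F)\le H(F)+\epsilon V$.

*Proof:* Part (i) follows by mixing distributions from two tubes, since entropy is concave. For (ii), any $G$ in the tube gives the union a mass $g\ge\mu-2\epsilon J$, and $H(G)\le g\log(w/g)-(1-g)\log(1-g)$. For (iii), Gibbs' inequality gives $H(G)\le H(F)-\int\log f\,d(G-F)$, and we integrate by parts. ∎

### A. Pegs

Let $y_1\le\dots\le y_n$ be the order statistics of the sample, and let $z_1\le\dots\le z_n$ be those of a uniform sample. Following [1], call deterministic numbers $l_i\le u_i$ *pegs*, and require that $P(l_i\le z_i\le u_i\text{ for all }i)\ge\alpha$. The associated *peg bound* is

$$\sup\{H(G):\ l_i\le G(y_i)\le u_i\text{ for all }i\}.$$

Both proposals in [1], the constant-width band and the band of beta quantiles, have this form.

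*Theorem 3:* If $\epsilon\sqrt n\to0$ and $h\to\infty$, every sequence of peg bounds has regret $(1-o(1))h$.

*Proof:* Choose integers $m,k$ such that $\sqrt n/m$, $m/k$ and $\epsilon k$ all tend to zero. Divide $[0,1]$ into $k$ equal cells, each of mass $1/k$. Let $F$ be uniform on the first and last $m$ cells. In each other cell, spread the mass uniformly over an interval of length $e^{-h}/k$. By Lemma 1(ii), $T_\epsilon(F)=-(1-o(1))h$.

The quantile function $Q$ of $F$ lies between the increasing bijections

$$\phi_\pm(u)=u\pm\min(u,\,1-u,\,m/k)/m$$

of $[0,1]$. The image of a uniform variable under either map has density $1+O(1/m)$. Hence $n$ independent such images are within $O(\sqrt n/m)=o(1)$ of a uniform sample in total variation.

The event $\{\phi_+(z_i)\le u_i\ \forall i\}$ is contained in $\{z_i\le u_i\ \forall i\}$, so the difference of these events has probability $o(1)$. The same argument applies to $\phi_-$ and the lower pegs. Taking $y_i=Q(z_i)$, we have $l_i\le y_i\le u_i$ for all $i$ with probability at least $\alpha-o(1)>1-\alpha$. On this event the uniform distribution is feasible, and the bound equals $0$. Since a peg bound never exceeds $0$, its regret is also at most $h$. ∎

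Thus, as $h\to\infty$, a peg bound needs at least on the order of $(n\log n)^2$ samples to match the guarantee that Theorem 2 gives with $n$.

## III. THE WINDOW ALGORITHM

We first find a functional that lies, up to small errors, between $H$ and $T_\epsilon$. We then estimate it without bias.

Fix $0<a<b$. For a Lipschitz function $\psi$ on $[0,1]$ with $\psi(0)=0$, put

$$\Phi_\psi(F)=\int_a^b\!\!\int_{\mathbb R}\psi\big(F(x+\ell)-F(x)\big)\,dx\,\frac{d\ell}{\ell^2}.$$

This is linear and monotone in $\psi$, and it equals $\log(b/a)$ for $\psi(p)=p$. Write $\Phi_t$ for the functional with $\psi(p)=(p-t)_+$, and let

$$I(t)=\log(b/t)-1+t/b.$$

The next proof shows that $I(t)-\Phi_t$ is essentially the population version of Vasicek's spacing estimator [9].

*Lemma 2:* Let $0<t<1$. For every $F$,

$$H(F)\le I(t)-\Phi_t(F).\tag{1}$$

For $F\in\mathcal F_h$,

$$I(t)-\Phi_t(F)\le T_{t/2}(F)+\frac tb+t\Big(h+\log\frac bt\Big)+\log_+\frac{ae^h}{t}.\tag{2}$$

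*Proof:* For (1), we may assume that $F$ has a density. Jensen's inequality within each window gives

$$\int_{\mathbb R}\big(F(x+\ell)-F(x)-t\big)_+dx\le\int_0^1(\ell f(y)-t)_+\,dy.$$

For $z\ge0$,

$$\int_0^b(\ell z-t)_+\frac{d\ell}{\ell^2}\le z\log\frac{bz}{t}-z+\frac tb .$$

Indeed, equality holds for $z\ge t/b$. For smaller $z$, the left side vanishes and the right side is nonnegative. Setting $z=f(y)$ and integrating over $[0,1]$ proves (1).

For (2), let $Q$ be the quantile function, and put $\Delta(u)=Q(u+t)-Q(u)\ge te^{-h}$. The quantity $(F(x+\ell)-F(x)-t)_+$ is the measure of the set of $u\in(0,1-t)$ with $x<Q(u)$ and $Q(u+t)\le x+\ell$. By Fubini's theorem,

$$\Phi_t(F)=\int_0^{1-t}\!\!\int_a^b(\ell-\Delta(u))_+\frac{d\ell}{\ell^2}\,du.$$

The inner integral taken over $(0,b)$ is at least $\log(b/\Delta)-1$. Taken over $(0,a)$, it is at most $\log_+(a/\Delta)$. Therefore

$$\Phi_t(F)\ge-\int_0^{1-t}\log\frac{\Delta(u)}t\,du+(1-t)\Big(\log\frac bt-1\Big)-\log_+\frac{ae^h}t.\tag{3}$$

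Extend $Q$ by $Q(-u)=-Q(u)$ and $Q(1+u)=2-Q(1-u)$. Let $Q_t(u)$ be its average over $[u-t/2,u+t/2]$. Then $Q_t(0)=0$ and $Q_t(1)=1$, and $Q_t$ is Lipschitz with $Q_t'\ge e^{-h}$. Its inverse $G$ is thus a distribution on $[0,1]$ with a density. Since $Q(u-t/2)\le Q_t(u)\le Q(u+t/2)$, we have $\sup|G-F|\le t/2$. Hence

$$T_{t/2}(F)\ge H(G)=\int_0^1\log Q_t'\ge\int_0^{1-t}\log\frac{\Delta(u)}t\,du-th.$$

Combining this with (3) gives (2). ∎

Now let $\psi(p)=p-r(p)$ be a polynomial of degree at most $d+1\le n$, with $r(0)=0$. Expand it in the Bernstein basis:

$$\psi=\sum_{j=0}^n g_jB_{j,n},\qquad B_{j,n}(p)=\binom nj p^j(1-p)^{n-j}.$$

Note that $g_0=0$. If $N(x,\ell)$ counts the samples in $(x,x+\ell]$, then

$$\widehat\Phi_\psi=\int_a^b\!\!\int_{\mathbb R}g_{N(x,\ell)}\,dx\,\frac{d\ell}{\ell^2}$$

is unbiased for $\Phi_\psi(F)$, whatever $F$ is.

*Lemma 3:* For every $F$, each of the inequalities $\widehat\Phi_\psi\le\Phi_\psi(F)+\sigma$ and $\widehat\Phi_\psi\ge\Phi_\psi(F)-\sigma$ holds with probability at least $\alpha$, where

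$$\sigma=\sqrt{2\log\tfrac1{1-\alpha}}\;\log\frac ba\,\left(\frac1{\sqrt n}+\|r'\|_{L^2[0,1]}\exp\frac{d(d+1)}{2(n-d)}\right).\tag{4}$$

*Proof:* Give $\mathbb R^n$ the inner product $\frac1n\sum_j e_je_j'$, and let $\mathcal Be=\sum_{j=0}^{n-1}e_jB_{j,n-1}\in L^2[0,1]$. The adjoint $\mathcal B^*$ sends $p^k$ to the vector with entries

$$\frac{(j+1)\cdots(j+k)}{(n+1)\cdots(n+k)}.$$

By the factorial moments of the binomial law, $\mathcal B\mathcal B^*$ sends $p^k$ to a polynomial of degree $k$ with leading coefficient

$$\mu_k=\prod_{i=1}^k\frac{n-i}{n+i}.$$

So $\mathcal B\mathcal B^*$ is a self-adjoint operator on polynomials of degree at most $d$, with least eigenvalue $\mu_d$. (These are the known eigenvalues of the Bernstein–Durrmeyer operator [10].) The Bernstein coefficients of $r'$ are $e=\mathcal B^*(\mathcal B\mathcal B^*)^{-1}r'$, and so

$$\frac1n\sum_je_j^2\le\frac{\|r'\|_2^2}{\mu_d}\le\|r'\|_2^2\exp\frac{d(d+1)}{n-d}.$$

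Differentiating the expansion of $\psi$ gives $n(g_{j+1}-g_j)=1-e_j$. Consequently $\sqrt n\max_j|g_{j+1}-g_j|$ is at most the last factor in (4).

Replacing one sample changes $N(x,\ell)$ by at most one, on a set of $x$ of measure at most $2\ell$. It therefore changes $\widehat\Phi_\psi$ by at most $D=2\log(b/a)\max_j|g_{j+1}-g_j|$. McDiarmid's inequality [11] bounds each one-sided deviation probability by $\exp(-2\sigma^2/(nD^2))\le1-\alpha$. ∎

The functions $(p-t)_+$ are not polynomials, but their average against a polynomial probability density is. We want such a density with a small mean.

Let $P_m$ be the Legendre polynomial of degree $m$, shifted to $[0,1]$. Its smallest zero satisfies $t_m\sim j_0^2/(4m^2)$ [12, Thm. 8.1.2]. Let $\kappa_m$ be the probability density on $[0,1]$ proportional to $\big(P_m(t)/(t-t_m)\big)^2$. By orthogonality, $\int(t-t_m)\kappa_m=0$, so its mean is $t_m$. Expanding $P_m(t)/(t-t_m)$ in Legendre polynomials and using $|P_j|\le1$, the Cauchy–Schwarz inequality gives $\kappa_m\le\sum_{j<m}(2j+1)=m^2$. Define

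$$r_m(p)=\int_0^1\min(p,t)\,\kappa_m(t)\,dt.\tag{5}$$

This polynomial has degree $2m$ and satisfies $r_m(0)=0$, $r_m'(0)=1$, $0\le r_m'\le1$ and $r_m(1)=t_m$. In particular, $\|r_m'\|_2^2\le t_m$.

The algorithm takes $m\le n/2$, $\psi(p)=p-r_m(p)$, $d=2m-1$, $b=1$ and $a=e^{-h}n^{-2}$, and returns

$$U=\int_0^1I(t)\kappa_m(t)\,dt-\widehat\Phi_\psi+\sigma.\tag{6}$$

Since $g_0=g_1=0$, summation by parts gives

$$\widehat\Phi_\psi=\sum_{j=1}^{n-1}(g_{j+1}-2g_j+g_{j-1})\sum_{i=1}^{n-j}\int_a^b\big(\ell-(y_{i+j}-y_i)\big)_+\frac{d\ell}{\ell^2}.$$

Thus (6) is a signed combination of $O(n^2)$ elementary functions of the spacings. Signed weights are also used with nearest-neighbor distances in [13], there to cancel bias terms for smooth densities.

### A. Performance

We have $\Phi_\psi=\int\Phi_t\,\kappa_m(t)\,dt$. Averaging (1) and applying Lemma 3 shows that (6) is valid.

Next average (2), using Lemma 1(i), the concavity of $t\log(1/t)$, and $\kappa_m\le m^2$. For each $F\in\mathcal F_h$, with probability at least $\alpha$,

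$$U\le T_{t_m/2}(F)+t_m\Big(1+h+\log\frac1{t_m}\Big)+\frac{m^2}{n^2}+2\sigma.\tag{7}$$

*Proof of Theorem 2(b):* Take the least $m$ with $t_m\le2\epsilon$. Then $d^2\sim j_0^2\,n\log n/(2c)$, and (4) gives

$$\sigma\le(h+2\log n)\,n^{-1/2+j_0^2/(4c)+o(1)}.$$

The other error terms in (7) total at most $hn^{-1+o(1)}$. ∎

For example, suppose that $F\in\mathcal F_h$ and that $\log f$ has total variation $V$. By Lemma 1(iii), with probability at least $\alpha$ this bound exceeds $H(F)$ by at most $cV/(n\log n)+hn^{-\gamma}$. The corresponding guarantee for string tightening is of order $V/\sqrt n$.

## IV. A NARROWER TUBE

The function $\psi$ above is convex. To reach the constant $1/2$ we give up convexity, at the cost of a bounded additive term.

We use the inequalities of Markov and Bernstein [14, Ch. 4]. They state that a polynomial $q$ of degree at most $D$ satisfies

$$|q'(p)|\le\min\Big(2D^2,\ \frac{D}{\sqrt{p(1-p)}}\Big)\max_{[0,1]}|q|\qquad(0\le p\le1).\tag{8}$$

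*Lemma 4:* Let $\epsilon=c/(n\log n)$, and let $0<s\le1$ satisfy $s^2<2c$. There are $C,\gamma>0$, depending only on $c$ and $s$, such that for large $n$ and all $h\ge1$,

$$R_n(\epsilon,h)\le(1-s)^2h+C+hn^{-\gamma}.$$

*Proof:* Writing $p=\sin^2\theta$, define

$$W_{m,s}(p)=\Big(s\,\frac{\sin m\theta}{m\sin\theta}+(1-s)\cos m\theta\cos\theta\Big)^2.$$

The two summands are polynomials in $\cos\theta$ of the same parity. Hence $W_{m,s}$ is a polynomial in $p$ of degree at most $m+1$, and of degree $m-1$ when $s=1$. It takes values in $[0,1]$ and equals $1$ at $p=0$. By the Cauchy–Schwarz inequality,

$$pW_{m,s}(p)\le s^2/m^2+(1-s)^2p.\tag{9}$$

Choose $\beta\in(0,1)$ with $(1+\beta)^2(s^2+6\beta)<2c$, and set

$$m=\Big\lceil\sqrt{(s^2+6\beta)/(2\epsilon)}\Big\rceil,\qquad m'=\lceil\beta m\rceil,\qquad d=m+m'.$$

Then $d^2/(n\log n)$ converges to a limit in $(0,1)$. Let $r^\circ=r_{\lfloor m/2\rfloor}$ be as in (5). Since $j_0^2<6$, we have $r^\circ\le6/m^2$ for large $n$. We use

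$$r(p)=(1-\beta)\,p\,W_{m,s}(p)W_{m',1}(p)+\beta r^\circ(p),\qquad\psi(p)=p-r(p),$$

with $b=2\epsilon$ and $a=be^{-h}$. The degree of $r$ is at most $d+1$.

We first bound the sampling error. Applying (9) to $W_{m',1}$ gives $0\le r\le O(d^{-2})$. By (8), $\|r'\|_2^2=O(d^{-2}\log d)=O(1/n)$. Because $\lim d^2/(n\log n)<1$, formula (4) gives $\sigma\le hn^{-\gamma'}$ for some $\gamma'>0$ and all large $n$.

We next establish validity. Both $r(p)/p$ and $r^\circ(p)/p$ are polynomials of degree at most $d$ that take values in $[0,1]$ and equal $1$ at zero. By (8), both $r$ and $r^\circ$ are at least $p-2d^2p^2$. Put $t'=\beta/(4d^2)$. Then:

- For $p\le t'$, we have $r(p)\ge p-p^2/(2t')$.
- For $t'\le p\le1/(4d^2)$, we have $r(p)\ge p/2\ge t'/2$.
- For $p\ge1/(4d^2)$, we have $r(p)\ge\beta r^\circ(1/(4d^2))\ge t'/2$, since $r^\circ$ is nondecreasing.

Together these say that $\psi(p)\le\frac1{t'}\int_0^{t'}(p-t)_+\,dt$. Averaging (1) over $t\in(0,t')$ gives, for every $F$,

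$$H(F)\le\bar I-\Phi_\psi(F),\qquad\bar I=\log\frac b{t'}+\frac{t'}{2b}=O(1).$$

By Lemma 3, $U=\bar I-\widehat\Phi_\psi+\sigma$ is valid.

Finally, we bound the regret. We have $r(p)\le p$, and (9) together with the choice of $m$ gives $r(p)\le2\epsilon+(1-s)^2p$. Hence

$$\psi(p)\ge(p-2\epsilon)_+-(1-s)^2p.$$

Apply (2) with $t=b=2\epsilon$, and recall that $\log(b/a)=h$. For $F\in\mathcal F_h$, this gives

$$-\Phi_\psi(F)\le T_\epsilon(F)+1+2\epsilon h+(1-s)^2h.$$

The regret of $U$ is therefore at most $(1-s)^2h+\bar I+1+2\epsilon h+2\sigma$. ∎

Taking $s=1$ proves Theorem 2(a). Letting $s$ increase to $\min(1,\sqrt{2c})$ proves the upper bound in Theorem 1.

## V. THE LOWER BOUND

It remains to treat $c<1/2$. We construct two random densities whose samples cannot be told apart. The first has a fixed share of its mass spread thinly, and any valid bound must allow for the resulting entropy. The second has all its mass in narrow spikes, and they are too few for a tube of radius $\epsilon$ to spread out as large a share.

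Fix $\beta\in(0,1)$ so small that $s=\sqrt{2c(1+\beta)^3}<1$, and write $\bar s=1-s$. Constants below may depend on $c$ and $\beta$.

### A. Nodes

The spike masses come from the points where the large-$m$ form of $W_{m,s}$ either vanishes or attains equality in (9). Define

$$A(v)=s\sin v+\bar s\,v\cos v,\qquad E(v)=\frac{(s+i\bar sv)^2e^{2iv}-(s-i\bar sv)^2e^{-2iv}}{4i}.$$

For real $v$, let $\varphi(v)=v+\arctan(\bar sv/s)$. Then

$$A=\sqrt{s^2+\bar s^2v^2}\,\sin\varphi,\qquad E=\tfrac12(s^2+\bar s^2v^2)\sin2\varphi.$$

Interpolation at equal steps of such a phase function is standard in de Branges' theory [15]. For $j\in\mathbb Z$, put

$$v_j=\varphi^{-1}(j\pi/2),\qquad w_j=\frac1{s+\bar s^2v_j^2}.$$

We have $v_{-j}=-v_j$ and $0<v_{j+1}-v_j\le\pi/2$. Also $v_j\ge(j-1)\pi/2$, so the $w_j$ are summable.

*Lemma 5:* The zeros of $E$ are exactly the $v_j$, and $E'(v_j)=(-1)^j/w_j$. For some $c_0>0$,

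$$|E(v)|\ge c_0|v|^2e^{2|\operatorname{Im}v|}\tag{10}$$

whenever $|\operatorname{Im}v|\ge1$, or $|\operatorname{Re}v|=\pi/4+N\pi$ with $N$ a sufficiently large integer. Moreover, with $Z=\sum_{j\text{ odd}}w_j$ and $S=\sum_{j\text{ odd}}w_j/v_j^2$,

$$\sum_{j\text{ even}}w_j=Z,\qquad\frac1{sZ}-\frac{s^2S}Z=\bar s^2.\tag{11}$$

*Proof:* If $y=\operatorname{Im}v>0$, then $|s+i\bar sv|\le|s-i\bar sv|$. Hence

$$|E(v)|\ge\tfrac12|s-i\bar sv|^2\sinh2y\ge\tfrac12\bar s^2|v|^2\sinh2y.$$

By conjugate symmetry, all zeros are real and (10) holds for $|\operatorname{Im}v|\ge1$. On the stated vertical lines,

$$|E(v)|=\tfrac12\bar s^2|v|^2\cosh(2\operatorname{Im}v)\,\big(1+O(1/|v|)\big),$$

which gives (10) there. The formula for real $v$ identifies the zeros and yields $E'(v_j)=(-1)^j(s^2+s\bar s+\bar s^2v_j^2)=(-1)^j/w_j$.

By (10), both $1/E$ and $A^2/(v^2E)$ are $O(|v|^{-2})$ on the boundaries of the centered squares of half-side $\pi/4+N\pi$. The residues of each function therefore sum to zero. For $1/E$, this is the first identity in (11). The entire function $A^2/v^2$ equals $1$ at $v_0=0$, vanishes at the other even nodes, and equals $\bar s^2+s^2/v_j^2$ at the odd nodes. Thus $1/s=w_0=\bar s^2Z+s^2S$, which is the second identity. ∎

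### B. Two random densities

Set

$$L=(1+\beta)^2\log n,\qquad\eta^2=e^{-h}\log^3n,\qquad\xi=\frac{s\eta^2}2,\qquad K=\Big\lceil\frac{(1+\beta)nL}{\xi Z}\Big\rceil,$$

with $\eta>0$. The assumption $h/\log\log n\to\infty$ gives $\eta\to0$ and $\log(1/\xi)\sim h$. For large $n$, define positive weights

$$\omega_*=\frac{e^{-\beta\eta^2/L}}{\eta E(\eta)},\qquad\omega_j=\frac{2w_j\,e^{-\beta v_j^2/L}}{v_j^2-\eta^2}\quad(j\ge1),$$

and measures

$$\nu_0=\omega_*\delta_\eta+\sum_{j=2,4,\ldots}\omega_j\delta_{v_j},\qquad\nu_1=\sum_{j=1,3,\ldots}\omega_j\delta_{v_j}.$$

Since $E'(0)=s$, we have $\eta^2\omega_*\to1/s$. Dominated convergence and (11) then give

$$\int v^2d\nu_0\to Z,\qquad\int v^2d\nu_1\to Z,\qquad\nu_1(\mathbb R)\to S.\tag{12}$$

The total masses of $\xi\nu_0$ and $\xi\nu_1$ tend to $1/2$ and $0$. Complete each to a probability measure $\pi_i$ by adding an atom at zero.

Under *prior $i$*, draw $V_1,\dots,V_K$ independently from $\pi_i$. Put $\Lambda_q=V_q^2/L$ and $\Lambda=\sum_q\Lambda_q$. Divide $[0,1]$ into $K$ equal cells, and let $F$ have density $K\Lambda_q/\Lambda$ on cell $q$. If $\Lambda=0$, let $F$ be uniform.

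*Lemma 6:* Let $\rho=1-1/(sZ)$, and fix $\delta>0$. Under either prior, $\Lambda/n\to1+\beta$ in probability, and $F\in\mathcal F_h$ with probability tending to one. Also, with probability tending to one,

$$H(F)\ge-(\rho+\delta)h\ \text{ under prior }0,\qquad T_\epsilon(F)<-(\rho+\bar s^2-\delta)h\ \text{ under prior }1.$$

*Proof:* By (12), $\Lambda$ has mean $(1+\beta+o(1))n$. The inequality $xe^{-\beta x}\le1/\beta$ gives $\int(v^2/L)^2d\nu_i=O(1/L)$, so the variance of $\Lambda$ is $O(K\xi/L)=O(n)$. This proves the first claim.

The exponential factor in $\omega_j$ shows that the expected number of cells with $\Lambda_q>(2/\beta)\log n$ is $O(K\xi n^{-2})=o(1)$. So with probability tending to one, the density is at most

$$O\big(K\log n/n\big)=O\big(\log^2n/\xi\big)=O\big(e^h/\log n\big),$$

and $F\in\mathcal F_h$.

Under prior $0$, the sum of $\Lambda_q$ over cells with $V_q=\eta$ has mean $(1+\beta+o(1))n/(sZ)$ and variance $O(n)$. In probability, the mass of these cells tends to $1/(sZ)$, and the density on them tends to $2/(sZ)$. On the remaining cells, $\log f\le h$. Hence $\int f\log f\le(\rho+\delta)h$ with probability tending to one.

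Under prior $1$, the number $J$ of cells with $V_q\neq0$ is binomial, with mean asymptotic to $K\xi S\sim(1+\beta)nLS/Z$. In probability, their total length $J/K$ is asymptotic to $\xi S$, and

$$2\epsilon J\to2c(1+\beta)^3S/Z=s^2S/Z.$$

By (11), $1-s^2S/Z=\rho+\bar s^2$. Lemma 1(ii) with $\mu=1$ completes the proof. ∎

The last step is a contour shift. Complex analysis is used to construct least favorable mixtures in other problems in [16].

*Lemma 7:* The laws of the $n$ samples, averaged over prior $0$ and over prior $1$, have total variation distance $o(1)$.

*Proof:* First suppose that, given the $V_q$, the cells receive independent Poisson counts with means $\Lambda_q$. After averaging over prior $i$, the counts are independent with a common law $M_i$.

For $k\ge1$, the definition of the weights gives $M_0(k)-M_1(k)=\xi D_k$, where $D_k$ is the sum of the residues of

$$\Psi_k(v)=\frac{e^{-(1+\beta)v^2/L}\,(v^2/L)^k}{k!\,(v^2-\eta^2)\,E(v)}.$$

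The poles are $\pm\eta$ and the $v_j$ with $j\ne0$. There is no pole at zero because $k\ge1$.

Express this sum as an integral over the lines $\operatorname{Im}v=\pm Y$, where $Y=L/(2(1+\beta))$. The vertical sides of the approximating rectangles contribute nothing in the limit, by (10) and the Gaussian factor. On the two lines, $|v^2-\eta^2|\ge1$ and $|v|^2-\operatorname{Re}(v^2)=2Y^2$. Hence, by (10),

$$\sum_{k\ge1}(1+\beta)^k|\Psi_k(v)|\le\frac{\exp\big(2(1+\beta)Y^2/L-2Y\big)}{c_0|v|^2}=\frac{n^{-(1+\beta)/2}}{c_0|v|^2}.$$

Integrating gives

$$\sum_{k\ge1}(1+\beta)^k|D_k|=O\big(n^{-(1+\beta)/2}\big).\tag{13}$$

We also need a lower bound on $M_1(k)$. Take $n$ so large that $L\ge4\pi^2$. For each $k\ge1$, there is an odd $j>0$ with $\sqrt{kL}-\pi\le v_j\le\sqrt{kL}$. Write $v_j^2/L=ky^2$, so that $1/2\le y\le1$ and $k(1-y)^2\le1/4$. On this range, $1-y^2+2\log y\ge-3(1-y)^2$. The Poisson probability of $k$ at mean $ky^2$ is therefore

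$$\frac{e^{-k}k^k}{k!}\,e^{k(1-y^2+2\log y)}\ge\frac1{e^2\sqrt k}.$$

Since $\omega_j\ge e^{-\beta k}/(kL)^2$, we obtain

$$M_1(k)\ge\xi\,e^{-2-\beta k}\,k^{-5/2}L^{-2}.\tag{14}$$

For $k=0$, we have $M_1(0)\ge1/2$ and $|M_0(0)-M_1(0)|\le\xi\sum_{k\ge1}|D_k|$. Because $e^\beta<(1+\beta)^2$, (13) and (14) yield

$$\chi^2:=\sum_{k\ge0}\frac{(M_0(k)-M_1(k))^2}{M_1(k)}=O\big(\xi L^2n^{-1-\beta}\big).$$

Thus $K\chi^2=O(L^3n^{-\beta})\to0$. The chi-squared divergence between the two laws of the count vector is $(1+\chi^2)^K-1\to0$, so their total variation distance tends to zero.

Finally, place the counted number of points uniformly in each cell, order all points at random, and keep the first $n$. If there are fewer than $n$, output a fixed sample. This procedure does not depend on the prior. Given the $V_q$ and a total count of at least $n$, its output is an independent sample from $F$. Since $\Lambda/n\to1+\beta$, the total count is at least $n$ with probability tending to one. ∎

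*Proof of the lower bound in Theorem 1:* Let $U$ be valid. By Lemma 6, the event $U\ge-(\rho+\delta)h$ has probability at least $\alpha-o(1)$ under prior $0$. By Lemma 7, the same is true under prior $1$. Applying Lemma 6 again, some $F\in\mathcal F_h$ satisfies

$$P_F\big(U>T_\epsilon(F)+(\bar s^2-2\delta)h\big)\ge\alpha-o(1)>1-\alpha.$$

The $o(1)$ terms do not depend on $U$, so $\liminf R_n(\epsilon,h)/h\ge\bar s^2-2\delta$. Letting $\delta$ and $\beta$ decrease to zero gives $(1-\sqrt{2c})^2$. ∎

This argument applies to randomized bounds as well, and it needs validity only on $\mathcal F_h$.

## VI. CONCLUSION

We have compared confidence bounds on entropy with a string tightened around the true cumulative, over densities at most $e^h$ with $h/\log\log n\to\infty$. Peg bounds need a radius of order $n^{-1/2}$ to have regret $o(h)$. For general valid bounds, the critical radius is $1/(2n\log n)$, and Theorem 1 gives the exact fraction of $h$ that is lost below it.

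Two questions remain open. When also $h=n^{o(1)}$, our results place the threshold for regret tending to zero between $c=1/2$ and $c=j_0^2/2$, but do not determine it. Our lower bound also does not cover $h=O(\log\log n)$, where narrower tubes may be attainable.
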